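# The Delay Leaves the Leading Term: Sharp Rates for Decoupled Asynchronous Proximal Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In decoupled asynchronous proximal stochastic gradient descent (DAP-SGD), workers compute the proximal steps and the master only adds their results. Li, Xu, Zhong and Ling proved that its mean squared error after $T$ iterations is $O(\log T/T)$, with a constant that grows with the maximum delay $\tau$. For the same algorithm, assumptions and step-sizes, this paper proves the bound $\sigma_*^2/(\mu^2T)+o(1/T)$. Here $\mu$ is the strong convexity constant and $\sigma_*^2$ is the gradient variance at the solution, restricted to a subspace. The leading constant is attained, and it involves neither the delay nor the Lipschitz constant of the regularizer. No nondegeneracy condition is needed. For $L_1$, group lasso, fused lasso and nuclear norm regularization, the bound survives delays $\tau\le T^a$ for every $a<1/2$, and it can fail at $a=1/2$. We also determine the worst-case error at a fixed horizon, which is linear in $\tau$.

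## 1 Introduction

Regularized empirical risk minimization asks for the minimizer $x^*$ of

$$
P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^m, \tag{1}
$$

where $f$ is smooth and $\mu$-strongly convex, and $h$ is convex and usually non-smooth. Asynchronous methods solve (1) with many workers, each using a parameter that is up to $\tau$ updates old. Adding workers increases $\tau$, so a linear speedup requires the leading error term to be free of $\tau$.

For smooth objectives, such guarantees go back to [2] and have been sharpened in [3–6]. For delayed subgradient methods, the delay or the number of workers remains in the leading term of the bounds [5, 7]. For composite objectives it can be removed when the master performs the proximal step [7, 8]. In the serial setting, [10, 11] prove central limit theorems in which only the noise tangent to an active manifold matters. They identify the full covariance of averaged iterates, but need nondegeneracy conditions such as strict complementarity. Differences between fixed-problem and worst-case rates in other settings are studied in [12].

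DAP-SGD was proposed by Li, Xu, Zhong and Ling [1] to relieve the master of expensive proximal steps. A variance-reduced variant, which needs full gradients, appears in [9]. Let $C_f$ bound the gradient variance and let $C_h$ bound the squared subgradients of $h$. The main theorem of [1] is $\mathbb E\|x_T-x^*\|^2=O(\log T/T)$, and its proof gives a coefficient of order $(\tau+1)(C_f+C_h)/\mu^2$. Standard arguments remove the logarithm. The real difficulty is the factor $\tau$, which cancels the gain from parallelism.

This paper makes three contributions.

- **A sharp delay-free constant.** Under the assumptions of [1], $\limsup_T T\,\mathbb E\|x_T-x^*\|^2\le\sigma_*^2/\mu^2$, where $\sigma_*^2\le C_f$ is a projected variance (Theorem 1). To our knowledge, this bound for arbitrary Lipschitz convex $h$ is new even when $\tau=0$.
- **The exact delay exponent.** For the four regularizers considered in [1], the constant is retained for $\tau\le T^a$ with $a<1/2$, and this range is best possible (Theorem 2).
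- **The worst case.** At a fixed large horizon the worst-case error is of order $(C_f+\tau C_h)/(\mu^2T)$. Thus no bound that is uniform over problems can imply Theorem 1 (Theorem 3).

## 2 Traditional Asynchronous Proximal Stochastic Gradient Descent (TAP-SGD)

Write $\mathrm{Prox}_{\eta,h}(x)=\arg\min_y\{\|y-x\|^2/(2\eta)+h(y)\}$. When the master evaluates this operator, the recursion is

$$
x_{t+1}=\mathrm{Prox}_{\eta_t,h}\big(x_t-\eta_t\nabla f_{i_t}(x_{d(t)})\big),
$$

where $d(t)$ is the iteration at which the worker read the parameter. Non-expansiveness gives

$$
\|x_{t+1}-x^*\|\le\big\|x_t-x^*-\eta_t\big(\nabla f_{i_t}(x_{d(t)})-\nabla f(x^*)\big)\big\|.
$$

The regularizer has disappeared, and the delay affects only the smooth part. With the strong convexity placed in $h$, which need not be Lipschitz, Theorem 3 of [8] gives

$$
\mathbb E\|x_T-x^*\|^2\le\frac{18C_f}{\mu^2(T+1)}+O\Big(\frac{(\tau+1)^4}{T^2}\Big).
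$$

This bound tolerates $\tau=O(T^{1/4})$.

## 3 Decoupled Asynchronous Proximal Stochastic Gradient Descent (DAP-SGD)

We study the recursion of [1] without modification:

$$
y_t=\mathrm{Prox}_{\eta_{d(t)},h}\big(x_{d(t)}-\eta_{d(t)}\nabla f_{i_t}(x_{d(t)})\big),\qquad x_{t+1}=x_t+y_t-x_{d(t)}. \tag{2}
$$

Each update draws its own sample, so the $i_t$ are independent and uniform. The read times are arbitrary integers with $\max\{0,t-\tau\}\le d(t)\le t$. We treat them as deterministic. Random delays that are independent of the samples are covered by conditioning.

The argument of Section 2 fails for (2), because the master now receives a stale subgradient of $h$. Subgradients at nearby points can be far apart, and the iterates can oscillate across a kink of $h$ forever. Bounding this effect directly costs about $\tau C_h\eta_t^2$ per step, the same order as the noise.

We show that the oscillation is asymptotically confined to directions in which $P$ grows linearly, where the error is negligible anyway. The proof draws on four earlier ideas:

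- time averages of subgradients vanish, which is the oscillation compensation of [13, 14];
- the space splits into sharp and non-sharp directions, as in the $\mathcal{UV}$-decomposition [15];
- an iterate can be compared with its projection onto a sublevel set [16];
- the group lasso and nuclear norms are decomposable [17].

## 4 Convergence Analysis

We use the five assumptions of [1]. All proofs are in the appendix.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** $f$ is $\mu$-strongly convex.

**Assumption 3 (Bounded variance).** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le C_f$ for all $x$.

**Assumption 4 (Convex regularizer).** $h:\mathbb R^m\to\mathbb R$ is convex.

**Assumption 5 (Bounded subgradients).** Every subgradient of $h$ has squared norm at most $C_h$.

The step-size is

$$
\eta_t=\frac1{\mu N_t},\qquad N_t=t+t_0,\qquad t_0\ge30(\tau+1)\frac L\mu, \tag{3}
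$$

and we put $\theta_t=t_0/N_t$. The proof in [1] uses this rule under a condition that forces $t_0\ge224\tau^2L^2/\mu^2$. For $\tau\ge1$, (3) therefore includes all step-sizes allowed there.

Define

$$
W=\operatorname{span}\big(\partial P(x^*)\cap-\partial P(x^*)\big),\qquad U=W^\perp,
$$

and let $\Pi$ be the orthogonal projector onto $U$. The projected variance is

$$
\sigma^2(R)=\sup_{\|x-x^*\|\le R}\mathbb E_i\big\|\Pi\big(\nabla f_i(x)-\nabla f(x)\big)\big\|^2,\qquad \sigma_*^2=\lim_{R\downarrow0}\sigma^2(R)\le C_f .
$$

If the $\nabla f_i$ are continuous, $\sigma_*^2$ is the variance of $\Pi\nabla f_i(x^*)$. For the standard regularizers with weight $\lambda>0$, the subspace $U$ is determined by $g^*=-\nabla f(x^*)$.

**$L_1$ and group lasso**, $h(x)=\lambda\sum_j\|x_{[j]}\|$ with disjoint groups: $U$ consists of the vectors supported on the groups with $\|g^*_{[j]}\|=\lambda$.

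**Simplified fused lasso**, $h(x)=\lambda\|\mathbf Rx\|_1$ with $(\mathbf Rx)_j=x^{(j)}-x^{(j+1)}$: write $g^*=\lambda\mathbf R^\top w$. Then $U=\{x:(\mathbf Rx)_j=0\text{ whenever }|w_j|<1\}$.

**Nuclear norm**, $h(X)=\lambda\|X\|_*$: choose singular bases in which $g^*=\operatorname{diag}(\lambda I_k,D)$ with $\|D\|_{\rm op}<\lambda$. Then $U$ consists of the matrices whose lower right block is zero.

**Theorem 1.** *Suppose Assumptions 1–5 hold. There is a function $\varepsilon$, depending only on the problem and on $x_0$, with $\varepsilon(\theta)\to0$ as $\theta\to0$, such that for all $\tau$, all delays, all step-sizes (3) and all $T$,*

$$
\mathbb E\|x_T-x^*\|^2\le\frac{\sigma_*^2}{\mu^2N_T}+\theta_T\,\varepsilon(\theta_T). \tag{4}
$$

*In particular, for fixed $\tau$ and $t_0$,*

$$
\limsup_{T\to\infty}\;T\,\mathbb E\|x_T-x^*\|^2\le\frac{\sigma_*^2}{\mu^2}. \tag{5}
$$

*For every $\tau$, equality holds in (5) for some problem with $\sigma_*>0$ and some delay sequence.*

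**Theorem 2.** *Suppose in addition that $h$ is one of the four regularizers above. Fix $\beta\in(1/2,1)$ and put $\zeta=\sqrt{N_T}\,\theta_T^\beta$. Then*

$$
\mathbb E\|x_T-x^*\|^2\le\frac1{N_T}\Big[\frac{\sigma^2(\theta_T^{1/4})}{\mu^2}+O\big(\sqrt\zeta+\zeta^2\big)\Big], \tag{6}
$$

*with a constant depending only on the problem, $x_0$ and $\beta$. Consequently, for $a<1/2$, (5) still holds when the run of length $T$ has $\tau\le T^a$ and $t_0=30(\tau+1)L/\mu$. For $a=1/2$ this conclusion fails on a one-dimensional $L_1$ problem.*

**Theorem 3.** *Consider (2) with step-size (3).*

*(a) Under Assumptions 1–5,*

$$
\mathbb E\|x_T-x^*\|^2\le\theta_T^{3/2}\|x_0-x^*\|^2+\frac{12C_f+65\tau C_h}{\mu^2N_T}. \tag{7}
$$

*(b) For all $\tau\ge2$, $T$, $t_0$ and constants $\mu,L,C_f,C_h$, there are a problem in $\mathbb R^3$ satisfying Assumptions 1–5, a delay sequence, and a start with $\|x_0-x^*\|^2\le C_h/\mu^2$, for which*

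$$
\mathbb E\|x_T-x^*\|^2\ge\frac{TC_f}{\mu^2N_T^2}+\frac{(\tau-1)C_h}{3\mu^2N_T}. \tag{8}
$$

*(c) For all $\tau\ge2$ and $\nu\in(0,1)$, there is a run on a fixed noiseless problem in $\mathbb R^2$, satisfying Assumptions 1–5, with $\liminf_T T^{1+\nu}\|x_T-x^*\|^2>0$.*

By (b), the function $\varepsilon$ in Theorem 1 must depend on the problem. By (c), the remainder $o(1/T)$ cannot be improved by any power of $T$.

## 5 An Exactly Solvable Example

In place of numerical experiments, we give a run that can be computed exactly. Let $\mu=1$, $n=2$, $g,\epsilon\ge0$ and

$$
f_{1,2}(x)=\tfrac12\|x\|^2\pm\sqrt{C_f}\,x^{(3)},\qquad h(x)=g\max\{0,\,|x^{(2)}|-\epsilon x^{(1)}\}.
$$

Then $x^*=0$, and Assumption 5 holds with $C_h=g^2(1+\epsilon^2)$. Let $S=\tau+1$ workers read together and write in turn, so that $d(t)=S\lfloor t/S\rfloor$. Start from $x_0=\big(g\epsilon,\ gS/(2(t_0-S)),\ 0\big)$.

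The appendix verifies that if $\epsilon^2\le(\tau-1)/(2N_T)$, then for $t\le T$ and $kS\le T$,

$$
x_t^{(1)}=g\epsilon,\qquad x_{kS}^{(2)}=\frac{(-1)^kgS}{2(N_{kS}-S)}. \tag{9}
$$

For all $\tau$, $\epsilon$ and $T$,

$$
\mathbb E\big(x_T^{(3)}\big)^2\ge TC_f/N_T^2. \tag{10}
$$

The third coordinate carries the statistical error. The second oscillates with amplitude of order $\tau/T$, which reaches the statistical error when $\tau$ is of order $\sqrt T$. The first coordinate is held away from the solution by this oscillation, but only if the cone $\{h=0\}$ is narrow enough for the horizon. This is why the worst case differs from the asymptotics of each fixed problem.

## 6 Conclusion

The mean squared error of DAP-SGD is at most $\sigma_*^2/(\mu^2T)+o(1/T)$ for every Lipschitz convex regularizer and every bounded delay. For the standard regularizers, the delay may grow almost as fast as $\sqrt T$. The lower bounds concern DAP-SGD with the rule (3), not all algorithms. Constant step-sizes and sample-dependent delays are not treated here.

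# Appendix

**Notation.** Translate so that $x^*=0$. Constants in $O(\cdot)$ may depend on the problem, on $x_0$ and on fixed exponents. They never depend on $\tau$, $t_0$, the delays, the time or the sample path. Put

$$
p(x)=P(x)-P(0),\qquad\phi(x)=h(x)-h(0)+\langle\nabla f(0),x\rangle .
$$

Then $0\in\partial\phi(0)=\partial P(0)$ and $0\le\phi\le p$. Subgradients of $\phi$ have norm at most $G=2\sqrt{C_h}$. Let

$$
r_t=x_{d(t)},\quad e_t=x_t-r_t,\quad\gamma_t=\eta_{d(t)},\quad b_t=\nabla f(r_t)-\nabla f(0),\quad\xi_t=\nabla f_{i_t}(r_t)-\nabla f(r_t).
$$

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le C_f$. Since there are $n$ samples, also $\|\xi_t\|^2\le nC_f$. The optimality condition of the proximal step gives

$$
\Delta_t:=x_{t+1}-x_t=-\gamma_t(b_t+\xi_t+s_t),\qquad s_t\in\partial\phi(y_t),\qquad x_{t+1}=y_t+e_t. \tag{11}
$$

For any orthogonal projector $A$, expanding $\|A(x_{t+1}+\gamma_ts_t)\|^2$ yields

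$$
\|Ax_{t+1}\|^2\le\|A(x_t-\gamma_tb_t-\gamma_t\xi_t)\|^2-2\gamma_t\langle As_t,x_{t+1}\rangle. \tag{12}
$$

From (3) and $2\tau+1\le t_0/15$,

$$
\eta_t\le\gamma_t\le\frac1{30(\tau+1)L},\qquad\gamma_j\le\tfrac{15}{14}\eta_{t+1}\quad(d(t)\le j\le t). \tag{13}
$$

Bernoulli's inequality and an integral comparison give

$$
N_{t+1}^c\Big(1-\frac c{N_t}\Big)\le N_t^c\quad(c>0),\qquad\sum_{t<T}\theta_t^c\le\frac{N_T\theta_T^c}{1-c}\quad(0<c<1). \tag{14}
$$

## Four lemmas

**Lemma 1 (Basic estimates).** *Inequality (7) holds, so $\mathbb E\|x_t\|^2=O(\theta_t)$. On every sample path,*

$$
\|x_t\|=O(1),\qquad\|\Delta_t\|=O(1/N_t),\qquad\|e_t\|+\|y_t-x_t\|=O(\theta_t). \tag{15}
$$

*Moreover,*

$$
\Big\|\sum_{t<T}\mathbb Es_t\Big\|=O\Big(t_0+N_T\,\mathbb E\|x_T\|+\sum_{t<T}\big(\theta_t+\mathbb E\|x_t\|\big)\Big). \tag{16}
$$

**Proof.** If $\tau=0$, then $e_t=0$, and the terms containing $1/\tau$ below are omitted.

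Let $D_t=\langle b_t,r_t\rangle$. Strong convexity and cocoercivity give $D_t\ge\mu\|r_t\|^2$ and $D_t\ge\|b_t\|^2/L$. With Young's inequality and (13), these imply

$$
\tfrac53D_t\ge\tfrac32\mu\|x_t\|^2-15\mu\|e_t\|^2,\qquad2|\langle b_t,e_t\rangle|\le\tfrac15D_t+5L\|e_t\|^2,\qquad\gamma_t\|b_t\|^2\le\tfrac1{30}D_t .
$$

Therefore

$$
\|x_t-\gamma_tb_t\|^2\le\Big(1-\frac3{2N_t}\Big)\|x_t\|^2-\frac{\gamma_tD_t}{10}+\frac{2}{3\tau}\|e_t\|^2 .
$$

Monotonicity of $\partial\phi$ gives $\langle s_t,y_t\rangle\ge0$, so

$$
-2\gamma_t\langle s_t,x_{t+1}\rangle\le2\gamma_tG\|e_t\|\le3\tau\gamma_t^2G^2+\frac1{3\tau}\|e_t\|^2 .
$$

With $m_t=\sum_{j=d(t)}^{t-1}\gamma_j(\xi_j+s_j)$, (11) and (13) give

$$
\frac1\tau\|e_t\|^2\le\frac1{15\tau}\sum_{j=d(t)}^{t-1}\gamma_jD_j+\frac2\tau\|m_t\|^2 .
$$

Insert the last three bounds into (12) with $A=I$, multiply by $N_{t+1}^{3/2}$, and sum using (14). Each $\gamma_jD_j$ occurs positively for at most $\tau$ values of $t$, and for these $N_{t+1}^{3/2}\le\frac32N_{j+1}^{3/2}$. The negative term $-\gamma_jD_j/10$ absorbs them, leaving

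$$
N_T^{3/2}\|x_T\|^2\le t_0^{3/2}\|x_0\|^2+\sum_{t<T}N_{t+1}^{3/2}\big(R_t-2\gamma_t\langle\xi_t,x_t-\gamma_tb_t\rangle\big), \tag{17}
$$

where $R_t=\gamma_t^2\|\xi_t\|^2+3\tau\gamma_t^2G^2+2\|m_t\|^2/\tau$.

The inner products in (17) have mean zero. Orthogonality of the $\xi_j$ gives $\mathbb E\|m_t\|^2\le2(\frac{15}{14}\eta_{t+1})^2(\tau C_f+\tau^2G^2)$. Hence

$$
\mathbb ER_t\le(\tfrac{15}{14}\eta_{t+1})^2(5C_f+28\tau C_h).
$$

Since $\sum_{t<T}N_{t+1}^{-1/2}\le2\sqrt{N_T}$, we obtain (7).

For (15), fix a sample path and a horizon $T'$, and let $M=\max_{t\le T'}\|x_t\|$. The $\xi_t$ are bounded, so $R_t=O((\tau+1)/N_{t+1}^2)=O(1/N_{t+1})$, and the other term in the bracket of (17) is $O(M/N_{t+1})$. Thus $\|x_T\|^2=O(1+M)$ for all $T\le T'$, which forces $M=O(1)$. The other bounds in (15) follow from (11) and (13).

Finally, $1/\gamma_t=\mu N_{t+1}+O(t_0)$ and $\|b_t\|=O(\|x_t\|+\theta_t)$. Hence

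$$
s_t+\xi_t=-\mu\,(N_{t+1}x_{t+1}-N_tx_t)+O(\|x_t\|+\theta_t).
$$

Taking expectations and summing gives (16). ∎

**Lemma 2 (Concentration of the objective gap).** *Let $Z_t=p(x_t)+\theta_t$. For every $\beta\in(0,1)$,*

$$
\sum_{t<T}N_t^2\,\mathbb EZ_t^2=O(t_0^2N_T),\qquad\Pr(Z_t>\theta_t^\beta)=O(\theta_t^2),\qquad\mathbb EZ_t^2=O(\theta_t^{2\beta}).
$$

**Proof.** Let $\pi_\ell(x)$ be the projection of $x$ onto $\{p\le\ell\}$, and put $d_\ell(x)=\|x-\pi_\ell(x)\|$. This set contains $0$, so $\|\pi_\ell(x)\|\le\|x\|$. Choose an integer $q\ge8$ with $q-\beta(q+1)\ge2$, and define

$$
V(x)=q(q-1)\int_0^\infty\ell^{q-2}d_\ell(x)^2\,d\ell .
$$

*Comparison with $p$.* For $0<\ell<p(x)$, choose $u\in(0,1)$ with $p(ux)=\ell$. Strong convexity gives $\ell\le up(x)-\frac\mu2u(1-u)\|x\|^2$. By the arithmetic–geometric mean inequality,

$$
p(x)-\ell\ge(1-u)\big(p(x)+\tfrac\mu2u\|x\|^2\big)\ge(1-u)\|x\|\sqrt{2\mu u\,p(x)}\ge d_\ell(x)\sqrt{2\mu\ell}.
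$$

In the other direction, $p$ is Lipschitz on bounded sets, so $p(x_t)-\ell\le O(d_\ell(x_t))$ by (15). Integrating the two bounds gives

$$
V(x)\le\frac{p(x)^q}{\mu(q-2)},\qquad p(x_t)^{q+1}=O(V(x_t)). \tag{18}
$$

*One step.* Write $p_t=p(x_t)$ and $\bar p_t=\max\{p_t,p_{t+1}\}=O(Z_t)$. Integrate the inequality $d_\ell(x_{t+1})^2\le\|x_t-\pi_\ell(x_t)+\Delta_t\|^2$ over $0\le\ell\le\bar p_t$ with the weight defining $V$. This gives

$$
V(x_{t+1})\le V(x_t)+\langle H_t,\Delta_t\rangle+q\bar p_t^{\,q-1}\|\Delta_t\|^2,
$$

where

$$
H_t=2q(q-1)\int_0^{p_t}\ell^{q-2}\big(x_t-\pi_\ell(x_t)\big)\,d\ell .
$$

As $H_t$ depends only on $x_t$, we have $\mathbb E\langle H_t,\xi_t\rangle=0$.

Apply the subgradient inequality to the convex function $p-\phi$ at $r_t$ and to $\phi$ at $y_t$. By (15), replacing both points by $x_t$ costs $O(\theta_t)$. Hence

$$
\langle b_t+s_t,x_t-w\rangle\ge p_t-p(w)-O(\theta_t)\qquad\text{whenever }\|w\|\le\|x_t\|.
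$$

Taking $w=\pi_\ell(x_t)$ and integrating gives $\langle H_t,b_t+s_t\rangle\ge2p_t^q-O(\theta_t)p_t^{q-1}$.

Since $\|\Delta_t\|^2=O(\gamma_t\theta_t)$, the error terms total $\gamma_tO(\theta_tZ_t^{q-1})$. By Young's inequality this is at most $\gamma_t(\frac14p_t^q+O(\theta_t^q))$. By (18) and $q\ge8$, we also have $\frac32p_t^q\ge(q+1)\mu V(x_t)$. Therefore

$$
\mathbb EV(x_{t+1})\le\Big(1-\frac{q+1}{N_t}\Big)\mathbb EV(x_t)-\frac{\mathbb Ep_t^q}{4\mu N_t}+O\Big(\frac{\theta_t^q}{N_t}\Big).
$$

*Summation.* Multiply by $N_{t+1}^{q+1}$ and sum using (14):

$$
N_T^{q+1}\,\mathbb EV(x_T)+\frac1{4\mu}\sum_{t<T}N_t^q\,\mathbb Ep_t^q=O(t_0^qN_T).
$$

Thus $\sum_{t<T}\mathbb E(Z_t/\theta_t)^q=O(N_T)$. Since $Z_t/\theta_t\ge1$, the first claim follows. By (18), also $\mathbb EZ_t^{q+1}=O(\theta_t^q)$. Markov's inequality and the choice of $q$ give the second claim. The third follows from the second because $Z_t=O(1)$. ∎

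Put $Q=I-\Pi$, $F=\partial\phi(0)\cap W$ and $\delta(s)=\operatorname{dist}(s,F)$.

**Lemma 3 (Geometry of the subdifferential).**

*(i) $\|Qx\|=O(p(x))$ for all $x$.*

*(ii) If $s\in\partial\phi(y)$, then $\|\Pi s\|\le\delta(s)$ and $\langle\Pi s,y\rangle\ge-\delta(s)\|Qy\|$.*

*(iii) Let $\omega(u)$ be the supremum of $\mathbb E\,\delta(s)^2$ over random pairs with $s\in\partial\phi(y)$ and $\mathbb E\|y\|+\|\mathbb Es\|\le u$. Then $\omega(u)\to0$ as $u\to0$.*

**Proof.** (i) The symmetric convex set $\partial\phi(0)\cap-\partial\phi(0)$ contains a ball of its span $W$, centered at $0$, of some radius $c>0$. Hence $p(x)\ge\phi(x)\ge c\|Qx\|$.

(ii) Let $\bar s$ be the point of $F$ nearest to $s$. Then $\Pi s=\Pi(s-\bar s)$, which gives the first bound. Monotonicity gives $\langle s-\bar s,y\rangle\ge0$, so

$$
\langle\Pi s,y\rangle=\langle s-\bar s,y\rangle-\langle s-\bar s,Qy\rangle\ge-\delta(s)\|Qy\| .
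$$

(iii) Suppose not. Then there are pairs $(y^k,s^k)$ with $\mathbb E\|y^k\|\to0$, $\mathbb Es^k\to0$ and $\mathbb E\,\delta(s^k)^2\ge c>0$. Since $\|s^k\|\le G$, a subsequence converges in law to a pair $(0,s)$ with $\mathbb Es=0$ and $\mathbb E\,\delta(s)^2\ge c$. The graph of $\partial\phi$ is closed, so $s\in\partial\phi(0)$ almost surely.

Let $C\subseteq\partial\phi(0)$ be the convex hull of the support of $s$. If $0$ were not in the relative interior of $C$, proper separation [18, Theorem 11.3] would give a linear functional that is nonnegative on $C$ and positive at some point of the support. This contradicts $\mathbb Es=0$.

So $0$ is in the relative interior of $C$. Each $z\in C$ then satisfies $\pm\epsilon z\in C$ for some $\epsilon>0$, and hence $z\in W$. Thus $s\in F$ almost surely, contradicting $\mathbb E\,\delta(s)^2\ge c$. ∎

From now on write $N=N_T$ and $\theta=\theta_T$. Put $J_t=\max\{0,-\langle\Pi s_t,x_{t+1}\rangle\}$. By (11), (15) and Lemma 3(i)–(ii),

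$$
J_t\le\delta(s_t)\big(\|Qy_t\|+\|e_t\|\big)=O\big(\delta(s_t)Z_t\big). \tag{19}
$$

**Lemma 4 (Error decomposition).** *Let $\Sigma_T=\sum_{t<T}N_t\,\mathbb E\big[\|x_t\|Z_t+J_t\big]$. For every $\beta\in(0,1)$,*

$$
\mathbb E\|x_T\|^2\le\frac{\sigma^2(\theta^{1/4})}{\mu^2N}+O\Big(\frac{\theta^{1/4}}N+\theta^{2\beta}+\frac{\Sigma_T}{N^2}\Big). \tag{20}
$$

**Proof.** We have $\|r_t-\Pi x_t\|\le\|e_t\|+\|Qx_t\|=O(Z_t)$. Comparing $\nabla f(r_t)$ with $\nabla f(\Pi x_t)$ therefore gives

$$
\langle b_t,\Pi x_t\rangle\ge\mu\|\Pi x_t\|^2-O(\|x_t\|Z_t).
$$

Also $\mathbb E\|b_t\|^2=O(\theta_t)$ and $N_{t+1}^2\gamma_t^2=\mu^{-2}+O(\theta_t)$. Take expectations in (12) with $A=\Pi$, multiply by $N_{t+1}^2$, and use (14):

$$
N_{t+1}^2\mathbb E\|\Pi x_{t+1}\|^2\le N_t^2\,\mathbb E\|\Pi x_t\|^2+\frac{\mathbb E\|\Pi\xi_t\|^2}{\mu^2}+O\Big(\theta_t+N_t\,\mathbb E\big[\|x_t\|Z_t+J_t\big]\Big).
$$

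By Markov's inequality,

$$
\mathbb E\|\Pi\xi_t\|^2\le\sigma^2(\theta^{1/4})+C_f\,\theta^{-1/4}\,\mathbb E\|r_t\| .
$$

Lemma 1 and (14) give $\sum_{t<T}(\theta_t+\mathbb E\|r_t\|)=O(N\sqrt\theta)$. Summing over $t<T$ and dividing by $N^2$ bounds $\mathbb E\|\Pi x_T\|^2$ by the right side of (20); the initial term is at most $\theta^2\|x_0\|^2$. Finally, Lemmas 2 and 3(i) give $\mathbb E\|Qx_T\|^2=O(\theta^{2\beta})$. ∎

## Verification of the example

Suppose (9) holds at time $kS\le T$, and let $N'=N_{kS}$. In the first two coordinates, consider

$$
y=\Big(1-\frac1{N'}\Big)x_{kS}-\frac g{N'}\big(-\epsilon,(-1)^k\big).
$$

Then $y^{(1)}=g\epsilon$ and

$$
(-1)^ky^{(2)}=\frac{gS(N'-1)}{2N'(N'-S)}-\frac g{N'}\ge\frac{g(S-2)}{2N'}\ge\epsilon y^{(1)}.
$$

So $g(-\epsilon,(-1)^k)$ is a subgradient of $h$ at $y$, and $y$ is the proximal point for all $S$ updates of the block. These updates leave the first coordinate unchanged. Together they move the second to $(-1)^{k+1}gS/(2N')$. This proves (9) by induction.

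The third coordinate satisfies $(N_{kS}-S)x^{(3)}_{kS}=-\sum_{t<kS}\xi_t^{(3)}$, again by induction. At time $T=kS+j$ with $0\le j<S$, each $-\xi_t^{(3)}$ therefore has coefficient $(N'-j)/(N'(N'-S))$ or $1/N'$. Both are at least $1/N_T$, which proves (10). ∎

## Proof of Theorem 1

Form a random pair $(y,s)$ that equals $(y_t,s_t)$ with probability $1/N$ for each $t<T$, and equals $(0,0)$ with probability $t_0/N$. Lemma 1 and (14) give $\mathbb E\|y\|+\|\mathbb Es\|\le c_1\sqrt\theta$ for a constant $c_1$. Hence

$$
\sum_{t<T}\mathbb E\,\delta(s_t)^2\le N\omega(c_1\sqrt\theta).
$$

Also $\sum_{t<T}\mathbb E\|x_t\|^2=O(N\sqrt\theta)$. By (19), the Cauchy–Schwarz inequality and Lemma 2,

$$
\begin{aligned}
\Sigma_T&=O(1)\Big(\sum_{t<T}N_t^2\,\mathbb EZ_t^2\Big)^{1/2}\Big(\sum_{t<T}\mathbb E\big[\|x_t\|^2+\delta(s_t)^2\big]\Big)^{1/2}\\
&=O(N^2\theta)\Big(\theta^{1/4}+\omega(c_1\sqrt\theta)^{1/2}\Big).
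\end{aligned}
$$

Apply Lemma 4 with $\beta=3/4$ and use $1/N\le\theta$. This proves (4) with

$$
\varepsilon(\theta)=\frac{\sigma^2(\theta^{1/4})-\sigma_*^2}{\mu^2}+c_2\Big(\theta^{1/4}+\omega(c_1\sqrt\theta)^{1/2}\Big)
$$

for a constant $c_2$. By Lemma 3(iii), $\varepsilon(\theta)\to0$, and (5) follows.

In the example of Section 5, the third coordinate axis lies in $U$, so $\sigma_*^2=C_f$. By (10), equality holds in (5). ∎

## Proof of Theorem 2

**Step 1: the regularizers.** In this step only, we use the original coordinates. Each of the four regularizers is the support function of a compact convex set $K$. Every $s_t$ lies in $K_0=K-g^*$.

The set $\partial P(x^*)$ consists of the maximizers of $\langle\cdot,x^*\rangle$ over $K_0$. It contains $0$, so the maximum is $0$. It follows that $W=\operatorname{span}(K_0\cap-K_0)$ and $F=K_0\cap W$. We claim that, for some fixed vector $z$, one of the following holds:

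- **(A)** $\delta(s)\le\langle z,s\rangle$ for all $s\in K_0$.
- **(B)** $Qs\in F$ and $\|\Pi s\|^2\le\langle z,s\rangle$ for all $s\in K_0$.

*$L_1$ and fused lasso.* Here $K_0$ is a polytope, and $F$ is its face with $0$ in the relative interior. Faces of polytopes are exposed, so some $\langle z,\cdot\rangle$ is nonnegative on $K_0$ and vanishes there exactly on $F$. Scale $z$ so that (A) holds at the finitely many vertices. Convexity of $\delta$ extends it to $K_0$.

*Group lasso.* For a group with $\|g^*_{[j]}\|=\lambda$, the constraint $\|g^*_{[j]}+s_{[j]}\|\le\lambda$ gives

$$
\|s_{[j]}\|^2\le-2\langle g^*_{[j]},s_{[j]}\rangle .
$$

Applied to $\pm s$, this shows that $W$ vanishes on these groups. The other groups admit small perturbations of both signs, so they span $W$. Setting $s$ to zero on the former groups keeps it in $K_0$. Summing the displayed inequality gives (B).

*Nuclear norm.* Partition $s$ into blocks as in Section 4. Since $\|g^*+s\|_{\rm op}\le\lambda$, each of the first $k$ rows and columns of $g^*+s$ has norm at most $\lambda$. Summing their squared norms gives

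$$
\|s_{11}\|_F^2+\|s_{12}\|_F^2+\|s_{21}\|_F^2\le-4\lambda\operatorname{tr}s_{11}.
$$

Applied to $\pm s$, together with $\|D\|_{\rm op}<\lambda$, this identifies $W$ as the lower right block. Also $g^*+Qs=\operatorname{diag}(\lambda I_k,D+s_{22})$ has operator norm at most $\lambda$, because $D+s_{22}$ is a submatrix of $g^*+s$. This gives (B).

**Step 2: bounding $\Sigma_T$.** Put $\rho_t=N_t^{-1/2}+\theta_t^\beta$ and $\alpha_t=\langle z,\mathbb Es_t\rangle\ge0$. Fix a horizon $T'$ and define

$$
M=\max\Big\{1,\ \max_{t\le T'}\big(\mathbb E\|x_t\|^2\big)^{1/2}/\rho_t\Big\}.
$$

Let $T\le T'$ and $\rho=\rho_T$. By (14) and (16),

$$
\sum_{t<T}\rho_t=O(N\rho),\qquad\sum_{t<T}\alpha_t=O(MN\rho). \tag{21}
$$

The sequence $N_t\theta_t^\beta$ is increasing. Hence Lemma 2 and the Cauchy–Schwarz inequality give

$$
\sum_{t<T}N_t\,\mathbb E\big[\|x_t\|Z_t\big]=O(MN^2\theta^\beta\rho).
$$

In case (A), split (19) according to whether $Z_t\le\theta_t^\beta$. Lemma 2 gives $\mathbb EJ_t=O(\theta_t^\beta\alpha_t+\theta_t^2)$. Since $\theta_t^2\le\theta_t^\beta\rho_t$, (21) yields

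$$
\sum_{t<T}N_t\,\mathbb EJ_t=O(MN^2\theta^\beta\rho).
$$

In case (B), $Qs_t\in\partial\phi(0)$. Monotonicity gives $\langle\Pi s_t,y_t\rangle=\langle s_t-Qs_t,y_t\rangle\ge0$, so $J_t\le\|\Pi s_t\|\|\Pi e_t\|$. Expand $e_t$ by (11). Orthogonality of the $\xi_j$ and the bound $\mathbb E\|\Pi s_j\|^2\le\alpha_j$ give

$$
N_t\,\mathbb EJ_t=O\Big(\sqrt{\tau\alpha_t}+\sum_{j=d(t)}^{t-1}\big(\alpha_t+\alpha_j+\mathbb E\|b_j\|^2\big)\Big).
$$

By (15), $\mathbb E\|b_j\|^2=O(\mathbb E\|b_j\|)=O(M\rho_j)$. Summing with (21),

$$
\sum_{t<T}N_t\,\mathbb EJ_t=O(M)\big(N\sqrt{\tau\rho}+\tau N\rho\big).
$$

Now $\tau\rho\le N\theta^\beta\rho=\zeta+\zeta^2$. In both cases, therefore,

$$
\Sigma_T/N=O(M)\big(\sqrt\zeta+\zeta^2\big).
$$

**Step 3: closing the estimate.** We have $N\theta^{2\beta}=\zeta^2$. Also $\zeta\ge\sqrt N\theta\ge\sqrt\theta$, so $\theta^{1/4}\le\sqrt\zeta$. Lemma 4 gives

$$
N\,\mathbb E\|x_T\|^2\le\frac{\sigma^2(\theta^{1/4})}{\mu^2}+O(M)\big(\sqrt\zeta+\zeta^2\big).
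$$

The right side is $O(M)(1+\zeta)^2=O(M)N\rho^2$. This holds for every $T\le T'$, so $M^2=O(M)$. Thus $M=O(1)$, which proves (6).

If $\tau\le T^a$ with $0\le a<1/2$, choose $\beta$ with $\beta(1-a)>1/2$. Then $\theta\to0$ and $\zeta\to0$, so (5) follows.

For $a=1/2$, take $g=1$ and $\epsilon=0$ in Section 5, with $T=S^2$ and $t_0=30S$. The second coordinate is then a run on the noiseless problem $\frac12x^2+|x|$, started at $1/58$. By (9), $|x_T|=1/(2(S+29))$. Hence $Tx_T^2\to1/4$, although $\sigma_*=0$. ∎

## Proof of Theorem 3

Part (a) was proved in Lemma 1.

**(b)** Dividing the objective by $\mu$ does not change the iterates under (3), so assume $\mu=1$. In Section 5, choose $\epsilon^2=(\tau-1)/(2N_T)\le1/60$ and $g^2=C_h/(1+\epsilon^2)$. Then $\|x_0\|^2\le C_h$ and $g^2\epsilon^2\ge(\tau-1)C_h/(3N_T)$. Now (8) follows from (9) and (10).

**(c)** Take $n=1$, $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, and the block delays of Section 5 with $S=\tau+1\ge3$. We prescribe a trajectory and construct $h$ to produce it. Put $c=\nu/4$ and

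$$
x^k=\big(k^{-1/2-2c},\ (-1)^kk^{-1-c}\big).
$$

Define $A_k,B_k,u_k,v_k$ by

$$
\begin{aligned}
s^k&=kx^k-(k+1)x^{k+1}=\big(-A_k,\ (-1)^kB_k\big),\\
y^k&=x^k+(x^{k+1}-x^k)/S=\big(u_k,\ (-1)^kv_k\big).
\end{aligned}
$$

Explicitly, $A_k=(k+1)^{1/2-2c}-k^{1/2-2c}$ and $B_k=k^{-c}+(k+1)^{-c}$. Both decrease to zero.

Each of $u_k\sim k^{-1/2-2c}$ and $v_k\sim(1-2/S)k^{-1-c}$ is a power of $k$ times a convergent power series in $1/k$. So for large $k$, $v_k$ is positive and decreasing, and $u_k/v_k$ is increasing. Put

$$
\kappa_k=(B_k-B_{k+1})v_k-(A_k-A_{k+1})u_k .
$$

The first term has exact order $k^{-2-2c}$ and the second is $O(k^{-2-4c})$. Thus $\kappa_k$ is summable and eventually positive. Choose $k_0\ge29$ so that all these properties hold for $k\ge k_0$, and define

$$
h_k(u,v)=B_k|v|-A_ku-\sum_{j\ge k}\kappa_j,\qquad h=\sup_{k\ge k_0}h_k .
$$

The function $h$ is convex and Lipschitz. Since $h_k\to0$ pointwise and $h_k(0)\le0$, we have $h\ge0=h(0)$. Hence $x^*=0$.

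For $j,k\ge k_0$,

$$
(h_j-h_{j+1})(y^k)=\frac{v_k-v_j}{v_j}\,\kappa_j+(A_j-A_{j+1})\,v_k\Big(\frac{u_j}{v_j}-\frac{u_k}{v_k}\Big).
$$

Both terms are nonpositive for $j<k$ and nonnegative for $j\ge k$. So $h_k$ attains the supremum at $y^k$, and $s^k\in\partial h(y^k)$.

Take $t_0=S(k_0+1)$ and $x_0=x^{k_0}$. The block starting at time $S(k-k_0)$ uses the step-size $1/(S(k+1))$. By construction,

$$
y^k=x^k-\frac{x^k+s^k}{S(k+1)},
$$

so $y^k$ is the proximal point computed from $x^k$. The block therefore moves the iterate along the segment from $x^k$ to $x^{k+1}$. The first coordinate of $x_T$ has exact order $T^{-1/2-2c}$, and hence $\liminf_T T^{1+\nu}\|x_T\|^2>0$. ∎
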